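\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corol}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Ein}{Ein}

\begin{document}

\title{Large Cache Asymptotics of the Random Replacement Policy\\ for Lines and Trees of Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single cache of large size $C$ with Random replacement, fed by independent requests with Zipf popularity $Ar^{-\alpha}$, $\alpha>1$, has a miss probability asymptotic to $A\rho_\alpha C^{1-\alpha}$. For networks of such caches, the available estimates are approximations: they treat miss streams as independent requests, or replace each cache by independent timers.

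This paper proves large cache asymptotics for any fixed tree of Random caches with in-path caching. We assume that exogenous requests are i.i.d., that cache sizes are comparable, that each leaf receives a share bounded below of the requests for each object, and that the popularity tail satisfies a doubling condition. Nothing is assumed about miss streams. Every stationary per-object miss probability then equals that of a network of exponential timers, up to a relative error $C^{-1/2}(\log C)^{O(1)}$ which is uniform over objects.

For a line of $K$ caches of size $C$ and Zipf popularity with $\alpha>1$, the miss probability is asymptotic to $A\rho_{\alpha,K}C^{1-\alpha}$, where $\rho_{\alpha,K}$ solves an explicit recursion and behaves as a constant times $(\log K)^{1-\alpha}$ for large $K$. The order $(C\log 2K)^{1-\alpha}$ holds uniformly in $K\ge1$ and $C\ge2$. The line is thus worth one cache of size of order $C\log K$, whereas the formula of Gallo et al., derived under an independence assumption, gives $CK^{1/\alpha}$.
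\end{abstract}

\noindent\textbf{Keywords:} Caching Networks, Random Replacement, TTL Approximation, Asymptotic Analysis

\section{Introduction}

Content distribution systems place several caches between a user and the repository that holds an object. A request climbs this hierarchy until it finds the object, and under in-path caching every cache that missed keeps a copy. The Random (RND) policy makes room for that copy by evicting a uniformly chosen object. It needs no bookkeeping on a hit, which suits it to high request rates. The load on each link and on the repository is then determined by the miss probabilities along the hierarchy.

Gallo, Kauffmann, Muscariello, Simonian and Tanguy \cite{Gallo} studied these probabilities under the Independent Reference Model (IRM), with popularity $q_r=Ar^{-\alpha}$ and $\alpha>1$. Their central result \cite[Propositions 3.9 and 3.10]{Gallo} gives the average and per-object miss probabilities of one cache of large size $C$:
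\begin{equation}\label{single}
M\sim\frac{A\rho_\alpha}{C^{\alpha-1}},\qquad
M_r\sim\frac{\rho_\alpha r^\alpha}{\rho_\alpha r^\alpha+C^\alpha},\qquad
\rho_\alpha=\Big(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\Big)^{\alpha}.
\end{equation}
The proof uses the product form of the stationary distribution, which is not available once a second cache is added. For a line of caches with sizes $C_1,\dots,C_K$, they therefore assume that each miss stream is again IRM (their assumption \textbf{(H)}) and propose \cite[Section 5]{Gallo}
\begin{equation}\label{approxH}
M(K)\approx A\rho_\alpha\Big(\sum_{j\le K}C_j^\alpha\Big)^{1/\alpha-1},\qquad
M_r(K)\approx\frac{\rho_\alpha r^\alpha}{\rho_\alpha r^\alpha+\sum_{j\le K}C_j^\alpha}.
\end{equation}

In this paper, we extend (\ref{single}) to networks without assumption \textbf{(H)}. Theorem~\ref{MAIN} treats any fixed tree with IRM exogenous requests, comparable cache sizes, a share of traffic bounded below at each leaf, and a doubling popularity tail. It identifies all stationary miss probabilities with relative error $C^{-1/2}(\log C)^{O(1)}$, uniformly in the object rank. The doubling condition covers Zipf laws with $\alpha>1$. It also covers $\alpha\le1$ when the finite catalogue exceeds the total capacity by a fixed factor.

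We then turn to lines with Zipf popularity and $\alpha>1$. Proposition~\ref{ZIPF} gives the exact asymptotics, of which (\ref{single}) is the case $K=1$. For $K$ caches of equal size $C$, Theorem~\ref{DEPTH} shows that
\[
\lim_{C\uparrow\infty}C^{\alpha-1}M(K)\sim\frac{A\kappa_\alpha^\alpha}{(\log K)^{\alpha-1}},\qquad K\uparrow\infty,
\]
with an explicit constant $\kappa_\alpha$, and that $M(K)$ has order $(C\log2K)^{1-\alpha}$ for all $K\ge1$ and $C\ge2$. Approximation (\ref{approxH}) therefore underestimates the load on the repository by a factor that is unbounded in $K$. It already fails to be asymptotically exact for $K=2$ and $\alpha=2$ (Corollary~\ref{TWO}).

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:tree} analyzes trees, Section~\ref{sec:line} analyzes lines, and Section~\ref{sec:conclusion} concludes. The longer proofs are given in the Appendix.

\section{Related Work}\label{sec:related}

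For a single RND cache under the IRM, the stationary distribution is due to Gelenbe \cite{Gelenbe}. It is the law of rejective sampling, whose inclusion probabilities were estimated by H\'ajek \cite{Hajek}. Fixed point approximations appear in \cite{Dan,Fricker}; they parallel the characteristic time approximation for the Least-Recently-Used (LRU) policy \cite{Fagin,Che}. Limit theorems have been proved for one RND cache \cite{Gallo,Tsukada}, for one cache divided into lists \cite{Gast}, and for one LRU cache with stationary requests \cite{Jiang}. The novelty of the present paper lies in networks of two or more caches.

Networks of time-to-live (TTL) caches, in which objects do not interact, can be solved exactly. Fofack et al.\ \cite{Fofack} treat lines by a recursion on Laplace transforms and point out that suitable timers mimic RND. Berger et al.\ \cite{Berger} treat feedforward networks. The timer network used below is one of these models, and the recursion behind Lemma~\ref{PRODUCT} is a special case of theirs. These works do not prove that the timer model is the limit of a network with fixed capacities.

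For networks with fixed capacities, \cite{Rosensweig} and \cite{Gallo} approximate miss streams by IRM streams, and \cite{Garetto} refines the approximation to account for correlation between neighboring caches. Accuracy is assessed by simulation. Kesidis \cite{Kesidis} finds the exact stationary law of a two-level RND tree whose root holds a single object. The redundancy of in-path caching is well known and motivates the alternative studied in \cite{Laoutaris}. We know of no earlier proof of the stationary large cache limit of an RND tree in the regime considered here, nor of the $\log K$ law.

Two ingredients of our proof have antecedents. Expressing the survival of an object through the number of misses since its last request is the basis of the StatCache model \cite{Berg}. The clock of Appendix~\ref{app:coupling}, which advances only at evictions, is the inflation value of GreedyDual \cite{Young,Cao}, used here with exponential credits.

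\section{In-network cache model}\label{sec:tree}

This section defines the RND network and the timer network, and proves that their miss probabilities agree for large caches. Theorem~\ref{MAIN} can be read directly after Section~\ref{sec:basic}.

\subsection{Basic results}\label{sec:basic}

Let $\T$ be a finite rooted tree with the repository above its root. We write $u\preceq v$ if $u$ is $v$ or a descendant of $v$, and $[u,v]$ for the path from $u$ to $v$, endpoints included. Node $v$ always holds $C_v$ distinct objects. Objects have popularities $q_1\ge q_2\ge\dots>0$ with sum $1$, and their number $N$ may be infinite. Set
\[
C=\min_vC_v,\qquad \bar C=\sum_vC_v,\qquad Q(x)=\sum_{r>x}q_r .
\]
Requests are i.i.d. A request is for object $r$ and enters at node $u$ with probability $q_rp_{u,r}$, where $\sum_up_{u,r}=1$. It moves upwards until it finds the object. Each node that it reaches and that does not hold the object has a \emph{miss}: the node evicts one of its objects, chosen uniformly and independently, and stores the requested one. Our standing assumption, for some constant $B\ge1$, is the following.

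\begin{itemize}
\item[\textbf{(R)}] $\bar C\le BC$; \ $p_{u,r}\ge1/B$ for every leaf $u$ and every $r$; \ and $Q(x/2)\le BQ(x)$ for $1\le x\le\bar C$.
\end{itemize}

The last condition implies $N>\bar C$. It holds, with $B$ independent of the cache sizes, for any fixed distribution with $q_r\sim Ar^{-\alpha}$ and $\alpha>1$. It also holds, with $B$ depending on $\alpha$ and $\eta$, if $q_r$ is proportional to $r^{-\alpha}$ on $\{1,\dots,N\}$ with $\alpha\ge0$ and $N\ge(1+\eta)\bar C$, $\eta>0$. To see this, compare the terms with $x/2<r\le x$ to those with $x<r\le\min(N,2x)$.

The cache contents form a Markov chain, which has a stationary distribution. Indeed, some object of rank at most $\bar C+1$ is always absent from the network, and requesting it at a suitable leaf can evict any given copy. The finite set of states that use only ranks at most $\bar C+1$ is thus reached within $\bar C$ requests, with probability bounded below uniformly in the initial state. All our results hold for every stationary distribution. Define
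\begin{equation}\label{defM}
M_r(v)=\sum_{u\preceq v}p_{u,r}\,\PP(\text{no node of }[u,v]\text{ holds }r),\qquad M(v)=\sum_rq_rM_r(v).
\end{equation}
Thus $M_r(v)$ is the probability that a request for $r$ produces a miss at $v$. We let requests arrive at the points of a Poisson process of rate $1$, which does not change the stationary distributions.

The \emph{timer network} with rates $\mu_v>0$ has the same requests and the same copying rule, but no capacity constraint. Instead, each pair $(v,r)$ has an independent Poisson process of \emph{resets} with rate $\mu_v$, and a reset removes $r$ from $v$ if it is there. Objects evolve independently, each as a Markov chain on $\{0,1\}^{\T}$. The empty state can be reached from every state, so the chain of object $r$ has a unique stationary law $\pi_r$. Let $m_r(v)$ be defined by (\ref{defM}) under $\pi_r$. Balancing insertions and removals at $v$ gives
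\begin{equation}\label{balance}
q_rm_r(v)=\mu_v\,\pi_r(v\text{ holds }r).
\end{equation}
We choose the rates so that node $v$ holds $C_v$ objects on average, that is,
\begin{equation}\label{capacity}
\sum_rq_rm_r(v)=\mu_vC_v,\qquad v\in\T .
\end{equation}
Finally, let $H_v(\tau)$ be the mean number of distinct objects whose requests reach $v$ during a time interval of length $\tau$ in the stationary timer network.

\begin{lemma}\label{TIMER}
Equations (\ref{capacity}) have a unique positive solution, obtained node by node from the leaves. The function $H_v$ has a nonincreasing density $H_v'$, bounded by the total request rate, and
\begin{equation}\label{laplace}
\int_0^\infty e^{-\mu_v\tau}H_v'(\tau)\dd\tau=C_v .
\end{equation}
\end{lemma}

\begin{proof}
The requests that reach $v$ depend only on the exogenous requests and on the resets at proper descendants of $v$. Let $\tau_r$ be the time elapsed since a request for $r$ last reached $v$. It is almost surely positive, and it is finite because the empty state is recurrent. Node $v$ holds $r$ exactly when $(v,r)$ had no reset during that time, so
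\begin{equation}\label{age}
\pi_r(v\text{ holds }r)=\EE e^{-\mu_v\tau_r}.
\end{equation}
The sum over $r$ is dominated by $\sum_rq_r/\mu_v$. It decreases continuously and strictly from $N$ to $0$ as $\mu_v$ runs over $(0,\infty)$, which proves the first claim.

By stationarity, $H_v(\tau+h)-H_v(\tau)$ is the mean number of objects that reach $v$ in $(0,h]$ but not in $(h,h+\tau]$. This is nonincreasing in $\tau$ and at most $h$ times the total request rate. Hence $H_v$ is concave and Lipschitz. Since $H_v(\tau)=\sum_r\PP(\tau_r\le\tau)$, summing (\ref{age}) gives (\ref{laplace}).
\end{proof}

\subsection{Large cache approximation}\label{sec:large}

In this subsection and in Appendices~\ref{app:scales}--\ref{app:stability}, we assume \textbf{(R)} and take $C$ large. Positive constants $c$, and the constants in $O(\cdot)$, depend only on $\T$ and $B$. Put $L=(\log C)^2$. The letter $\eps$ denotes a quantity $L^bC^{-1/2}$, where the constant $b\ge0$ may increase from one occurrence to the next. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(C^{-D})$ for every fixed $D$, the constant now depending on $D$ as well. This property is preserved by union bounds over polynomially many events with uniform constants.

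Iterating the doubling condition gives $Q(\bar C)\ge cQ(C/2)$ and $Q(\bar C)\ge C^{-O(1)}$. For the proofs, we change the time unit so that the total request rate is $\Lambda=C/Q(C/2)$. Object $r$ is then requested at rate $a_r=\Lambda q_r$, and
\begin{equation}\label{unit}
\sum_{r>C/2}a_r=C,\qquad\sum_{r>\bar C}a_r\ge cC,\qquad C\le\Lambda\le C^{O(1)}.
\end{equation}
We keep the symbols $\mu_v$ and $H_v$ in the new unit, so that $a_r$ replaces $q_r$ in (\ref{balance}) and (\ref{capacity}). The probabilities $M_r(v)$ and $m_r(v)$ are unchanged. Let $\cM_v(s,t]$ count the misses at $v$ during $(s,t]$ in the stationary RND network, run on the whole real line.

\begin{lemma}\label{SCALES}
(See Proof in \textbf{Appendix~\ref{app:scales}})
For every node $v$:
\begin{itemize}
\item[(i)] $H_v(\tau)\le C/2+C\tau$ and $c\le\mu_v\le2$;
\item[(ii)] $m_r(v)\ge c\min(1,1/a_r)$ for all $r$;
\item[(iii)] $\cM_v(0,\tau]$ stochastically dominates a Poisson variable with mean $cC\tau$, and\\ $\PP(\cM_v(0,1]\ge k)\le2e^{-ck}$ for integers $k\ge16C$.
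\end{itemize}
\end{lemma}

The main step is to show that evictions at $v$ occur at an almost constant pace:
\begin{itemize}
\item[\textbf{(P$_v$)}] w.o.p., \ $\displaystyle\sup_{0\le\tau\le1}\big|\cM_v(0,\tau]/C_v-\mu_v\tau\big|\le\eps$.
\end{itemize}
We prove this by induction from the leaves, using three lemmas. The first says that nodes with this property behave like timers.

\begin{lemma}\label{COUPLING}
(See Proof in \textbf{Appendix~\ref{app:coupling}})
Let $\cS\subseteq\T$ contain the descendants of each of its nodes, and assume \textbf{(P$_w$)} for all $w\in\cS$. Fix $L\le s<t\le2L$. The stationary RND and timer networks can be built on $[0,\infty)$ from the same requests, together with events $\cB_r$ and an event $\Omega$ that holds w.o.p., so that:
\begin{itemize}
\item[(i)] given the requests, the $\cB_r$ are independent and each has probability at most $\eps$;
\item[(ii)] on $\Omega\setminus\cB_r$, the two networks agree on which nodes of $\cS$ hold $r$ at time $t$, and on the number of misses for $r$ at each node of $\cS$ during $(s,t]$;
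\item[(iii)] on $\Omega\setminus\cB_r$, for each $v$ whose proper descendants all lie in $\cS$, they agree on whether a request for $r$ reaches $v$ during $(s,t]$;
\item[(iv)] for each $r$ and $w\in\cS$, w.o.p.\ neither network has more than $L^2$ misses for $r$ at $w$ during $(s,t]$.
\end{itemize}
\end{lemma}

The second lemma says that an exponential of the miss count nearly solves a \emph{linear} renewal equation. Define the nondecreasing random function $f_v$ on $\mathbb R$ by
\begin{equation}\label{deff}
f_v(0)=1,\qquad f_v(s)/f_v(t)=(1-1/C_v)^{\cM_v(s,t]},\quad s<t .
\end{equation}

\begin{lemma}\label{RENEWAL}
(See Proof in \textbf{Appendix~\ref{app:renewal}})
Assume \textbf{(P$_w$)} for all proper descendants $w$ of $v$. Then w.o.p.
\begin{equation}\label{renewal}
\Big|f_v(t)-\frac1{C_v}\int_0^\infty f_v(t-\tau)H_v'(\tau)\dd\tau\Big|\le\eps f_v(t)\qquad\text{for all }t\in[-1,L+1].
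\end{equation}
\end{lemma}

The third lemma is deterministic. It says that approximate solutions of such an equation quickly become exponential.

\begin{lemma}\label{STABILITY}
(See Proof in \textbf{Appendix~\ref{app:stability}})
For each $\mu_0\in(0,2]$ there are $B_0,\lambda>0$ with the following property. Let $\mu\in[\mu_0,2]$, and let $h\ge0$ be bounded and nonincreasing on $(0,\infty)$, with
\[
\int_0^\infty e^{-\mu\tau}h(\tau)\dd\tau=1,\qquad\int_0^{1/4}h(\tau)\dd\tau\le\frac34 .
\]
Let $W\ge1$ and $0<\eta W\le1/B_0$. Suppose that $f:\mathbb R\to(0,\infty)$ is nondecreasing and that $|f(t)-\int_0^\infty f(t-\tau)h(\tau)\dd\tau|\le\eta f(t)$ on $[-1,W]$. Then, for some $\gamma>0$,
\[
|e^{-\mu t}f(t)/\gamma-1|\le B_0(\eta W+e^{-\lambda t}),\qquad0\le t\le W .
\]
\end{lemma}

These lemmas combine to give the main result.

\begin{theorem}\label{MAIN}
For every finite rooted tree $\T$ and every $B\ge1$, there are constants $b$ and $C_0$ such that the following holds. Under \textbf{(R)} with $C\ge C_0$, every stationary distribution of the RND network satisfies
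\begin{equation}\label{main}
\Big|\frac{M_r(v)}{m_r(v)}-1\Big|\le\frac{(\log C)^b}{\sqrt C}\qquad\text{for all objects $r$ and all nodes $v$.}
\end{equation}
The same bound holds for $|M(v)/(\mu_vC_v)-1|$, where $(\mu_v)$ solves (\ref{capacity}) in the original time unit.
\end{theorem}

\begin{proof}
Assume \textbf{(P$_w$)} for the proper descendants of $v$; this is vacuous at a leaf. By Lemmas~\ref{TIMER}, \ref{SCALES}(i) and \ref{RENEWAL}, Lemma~\ref{STABILITY} applies w.o.p.\ to $f_v$, with $\mu=\mu_v$, $h=H_v'/C_v$, $\eta=\eps$ and $W=L+1$. Since $e^{-\lambda L}\le\eps$, it gives
\[
\big|\log\big(f_v(L+\tau)/f_v(L)\big)-\mu_v\tau\big|\le\eps,\qquad0\le\tau\le1 .
\]
By (\ref{deff}), the logarithm equals $(1+O(1/C))\,\cM_v(L,L+\tau]/C_v$. Stationarity then gives \textbf{(P$_v$)}. By induction, the property holds at every node.

Now apply Lemma~\ref{COUPLING} with $\cS=\T$, $s=2L-1$ and $t=2L$. The states of object $r$ at time $t$ differ with probability at most $\eps$, so $|M_r(v)-m_r(v)|\le\eps$.

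For popular objects we need more. Let $n$ and $n'$ be the numbers of misses for $r$ at $v$ during $(s,t]$ in the RND and timer networks. Their means are $a_rM_r(v)$ and $a_rm_r(v)$. Their second moments are $O(C^2)$: for $n$ by Lemma~\ref{SCALES}(iii), and for $n'$ because it exceeds the number of resets in $(s,t]$ by at most one. Outside an event of probability $O(C^{-4})$, we have $|n-n'|\le L^2\mathbf 1_{\cB_r}$. The Cauchy--Schwarz inequality therefore gives
\[
a_r|M_r(v)-m_r(v)|\le L^2\,\PP(\cB_r)+O(1/C)\le\eps .
\]
Hence $|M_r(v)-m_r(v)|\le\eps\min(1,1/a_r)$, and (\ref{main}) follows from Lemma~\ref{SCALES}(ii). The last claim follows by summing over $r$ and using (\ref{capacity}).
\end{proof}

\section{Line topology}\label{sec:line}

We now consider caches $1,\dots,K$ in a line, with all requests entering at cache $1$, and return to the original time unit. Here $M_r(\ell)$ is the probability that a request for $r$ misses at all the caches $1,\dots,\ell$.

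\subsection{Explicit miss probabilities}

For $S\subseteq\{1,\dots,\ell\}$, put $\mu_S=\sum_{j\in S}\mu_j$. Define
\begin{equation}\label{defPhi}
\Phi_\ell(q;\mu)=\prod_{\emptyset\ne S\subseteq\{1,\dots,\ell\}}\Big(1+\frac q{\mu_S}\Big)^{(-1)^{|S|}},
\qquad\Ein(x)=\int_0^x\frac{1-e^{-t}}t\dd t .
\end{equation}

\begin{lemma}\label{PRODUCT}
In the timer line with arbitrary rates $\mu_j>0$, we have $m_r(\ell)=\Phi_\ell(q_r;\mu)$. If $Z_\ell$ is the maximum of independent exponential variables with rates $\mu_1,\dots,\mu_\ell$, then
\begin{equation}\label{ein}
\Phi_\ell(q;\mu)=\exp\big(-\EE\Ein(qZ_\ell)\big).
\end{equation}
\end{lemma}

\begin{proof}
We recall the renewal argument of \cite{Fofack}. Fix an object requested at rate $q$. After a miss at cache $\ell$, all the caches $1,\dots,\ell$ hold it, so these misses form a renewal process. Let $0=T_0<T_1<\cdots$ be its points, started from such a miss, and set $U_\ell(s)=\EE\sum_{i\ge0}e^{-sT_i}=1/(1-\EE e^{-sT_1})$. The requests themselves give $U_0(s)=1+q/s$.

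The time $T_1$ is the first point of level $\ell-1$ after the first reset at cache $\ell$. Splitting the points of level $\ell-1$ at that reset gives
\[
U_{\ell-1}(s)=U_{\ell-1}(s+\mu_\ell)+\EE e^{-sT_1}\,U_{\ell-1}(s).
\]
Thus $U_\ell(s)=U_{\ell-1}(s)/U_{\ell-1}(s+\mu_\ell)$. By iteration, $U_\ell(s)$ is the product of $U_0(s+\mu_S)^{(-1)^{|S|}}$ over all subsets $S$, the empty one included. The miss rate is $\lim_{s\downarrow0}sU_\ell(s)=q\Phi_\ell(q;\mu)$.

For (\ref{ein}), insert $\log(1+q/\mu_S)=\int_0^\infty e^{-\mu_St}(1-e^{-qt})t^{-1}\dd t$ in (\ref{defPhi}), and use
\[
\sum_{S\ne\emptyset}(-1)^{|S|}e^{-\mu_St}=\prod_{j\le\ell}(1-e^{-\mu_jt})-1=-\PP(Z_\ell>t).\qedhere
\]
\end{proof}

\begin{prop}\label{ZIPF}
Fix $K$ and a popularity distribution with $q_r\sim Ar^{-\alpha}$, $\alpha>1$. Let $C\uparrow\infty$ with $C_j/C\to c_j\in[1,\infty)$ for each $j$. The equations
\begin{equation}\label{nu}
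c_\ell\nu_\ell=\int_0^\infty x^{-\alpha}\Phi_\ell(x^{-\alpha};\nu)\dd x,\qquad\ell=1,\dots,K,
\end{equation}
successively determine unique positive numbers $\nu_1,\dots,\nu_K$. The stationary RND line satisfies
\begin{equation}\label{zipf}
M(\ell)\sim\frac{Ac_\ell\nu_\ell}{C^{\alpha-1}},\qquad M_r(\ell)\sim\Phi_\ell\big(q_rC^\alpha/A;\nu\big),
\end{equation}
the second equivalence being uniform in $r\ge1$.
\end{prop}

\begin{proof}
By (\ref{balance}) and (\ref{age}), the quantity $(q/y)\Phi_\ell(q;\nu_1,\dots,\nu_{\ell-1},y)$ is at most $\min(1,q/y)$, and decreases continuously and strictly from $1$ to $0$ in $y$. Let $I_\ell(y)$ be its integral over $x>0$ with $q=x^{-\alpha}$. Then $I_\ell$ decreases continuously and strictly from $\infty$ to $0$. Equation (\ref{nu}) reads $I_\ell(\nu_\ell)=c_\ell$, so it has a unique root.

Put $\tilde q_r=q_rC^\alpha/A$ and $\tilde\mu_j=\mu_jC^\alpha/A$. The function $\Phi_\ell$ is unchanged when all its arguments are multiplied by one constant. By (\ref{capacity}), $\tilde\mu_\ell$ is therefore the root $y$ of
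\[
\frac1C\sum_r\frac{\tilde q_r}y\,\Phi_\ell(\tilde q_r;\tilde\mu_1,\dots,\tilde\mu_{\ell-1},y)=\frac{C_\ell}C .
\]
Suppose that $\tilde\mu_j\to\nu_j$ for $j<\ell$. We have $\tilde q_{\lceil xC\rceil}\to x^{-\alpha}$ and $\tilde q_{\lceil xC\rceil}=O(x^{-\alpha})$. By dominated convergence, the left side tends to $I_\ell(y)$ for each $y$. Monotonicity in $y$ gives $\tilde\mu_\ell\to\nu_\ell$.

Each factor $1+\tilde q_r/\tilde\mu_S$ is then equivalent to $1+\tilde q_r/\nu_S$, uniformly in $r$. Since \textbf{(R)} holds with a fixed $B$, Theorem~\ref{MAIN} and Lemma~\ref{PRODUCT} give (\ref{zipf}).
\end{proof}

For $K=1$, equation (\ref{nu}) is $\nu_1=\nu_1^{1-1/\alpha}\int_0^\infty(1+x^\alpha)^{-1}\dd x$. Hence $\nu_1=\rho_\alpha$, and (\ref{zipf}) reduces to (\ref{single}). One tandem case can also be solved in closed form.

\begin{corol}\label{TWO}
Let $q_r=6/(\pi r)^2$ and $C_1=C_2=C$, and let $z=1.2207\ldots$ be the positive root of $z^4=z+1$. As $C\uparrow\infty$,
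\[
M(2)\sim\frac3{2z^2C},\qquad\text{and}\qquad\frac{M_r(2)}{M_r(1)}\to\frac1{1+z^2}\quad\text{for each fixed }r .
\]
\end{corol}

\begin{proof}
Write $\nu_1=a^{-2}$ with $a=2/\pi$, and $\nu_2=(az)^{-2}$ with $z>0$ to be found. For $\ell=2$, the right side of (\ref{nu}) is
\[
\int_0^\infty\frac{x^2+a^2z^2/(1+z^2)}{(x^2+a^2)(x^2+a^2z^2)}\dd x=\frac\pi{2a}\cdot\frac{1+z+z^2}{(1+z)(1+z^2)} .
\]
Since $\pi/(2a)=a^{-2}$, the equation reduces to $z^4=z+1$. The first claim follows from $A\nu_1=3/2$. The second follows because $\Phi_2/\Phi_1\to\nu_2/(\nu_1+\nu_2)$ as $q\uparrow\infty$.
\end{proof}

\subsection{Long lines}

Let all caches have size $C$, and write $\rho_{\alpha,K}$ for the number $\nu_K$ given by (\ref{nu}) with all $c_j=1$. Thus $M(K)\sim A\rho_{\alpha,K}C^{1-\alpha}$ for fixed $K$, and $\rho_{\alpha,1}=\rho_\alpha$.

Identity (\ref{ein}) indicates what to expect for large $K$. An object fetched from the repository enters all caches at once, and its miss probability is governed by the longest of $K$ exponential lifetimes. This maximum brings a factor $\log K$ only.

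\begin{theorem}\label{DEPTH}
(See Proof in \textbf{Appendix~\ref{app:depth}})
Let $\alpha>1$.
\begin{itemize}
\item[(i)] As $K\uparrow\infty$,
\[
\rho_{\alpha,K}\sim\frac{\kappa_\alpha^\alpha}{(\log K)^{\alpha-1}},\qquad\kappa_\alpha=\frac1\alpha\int_0^\infty q^{-1/\alpha}e^{-\Ein(q)}\dd q .
\]
\item[(ii)] Fix a popularity distribution with $q_r\sim Ar^{-\alpha}$. There are constants $c_-,c_+>0$, depending only on that distribution, such that every stationary line of $K\ge1$ RND caches of size $C\ge2$ satisfies
\[
\frac{c_-}{(C\log2K)^{\alpha-1}}\le M(K)\le\frac{c_+}{(C\log2K)^{\alpha-1}} .
\]
\end{itemize}
\end{theorem}

Part (i) lets $C$ grow first and $K$ afterwards. Part (ii) is proved directly on the RND line and needs no relation between $K$ and $C$.

\subsection{Comparing to the independence approximation}

The table compares (\ref{approxH}) with the asymptotics just obtained, for Zipf popularity and equal cache sizes $C\uparrow\infty$. The numerical values come from Corollary~\ref{TWO}.

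\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Limit as $C\uparrow\infty$ & Approximation (\ref{approxH}) & RND line\\
\hline
$C\,M(2)$, for $\alpha=2$ & $1.061$ & $1.007$\\
$M_r(2)/M_r(1)$, for $\alpha=2$ and fixed $r$ & $0.500$ & $0.402$\\
$C^{\alpha-1}M(K)/A$, for large $K$ & $\rho_\alpha K^{-(\alpha-1)/\alpha}$ & $\sim\kappa_\alpha^\alpha(\log K)^{-(\alpha-1)}$\\
\hline
\end{tabular}
\end{center}

For two caches and $\alpha=2$, the error on the average miss probability is about $5\%$. This is consistent with the good agreement with two-level simulations reported in \cite{Gallo} for a nearby exponent. For long lines, the true miss probability exceeds (\ref{approxH}) by a factor of order $(K^{1/\alpha}/\log K)^{\alpha-1}$.

\begin{remark}
RND and First-In-First-Out (FIFO) have the same miss probability for one cache \cite{Gelenbe}, but this does not extend to lines. Equal FIFO caches started with the same ordered content remain identical forever, and then $M(K)=M(1)$.
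\end{remark}

\section{Conclusion}\label{sec:conclusion}

For a fixed tree of RND caches with i.i.d.\ exogenous requests satisfying \textbf{(R)}, the exponential timer model gives every stationary miss probability with vanishing relative error. This extends the single-cache asymptotics of \cite{Gallo} to networks, with no assumption on miss streams. For Zipf popularity with $\alpha>1$, a line of $K$ caches of size $C\ge2$ performs, up to constant factors, like one cache of size $C\log2K$. Lengthening the line is therefore a poor way to relieve the repository when objects are copied everywhere.

Several cases remain open. Assumption \textbf{(R)} with a fixed $B$ excludes light-tailed popularity and cache sizes of different orders. The induction uses the absence of cycles, and the renewal equation is specific to RND, so networks containing LRU or FIFO caches are not covered. We do not claim that the error in (\ref{main}) is optimal; order $1/C$ may well be the truth.

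\begin{thebibliography}{99}\small

\bibitem{Berg} E.~Berg and E.~Hagersten. StatCache: a probabilistic approach to efficient and accurate data locality analysis. In \emph{Proc.\ IEEE ISPASS}, 2004.

\bibitem{Berger} D.~S. Berger, P.~Gland, S.~Singla, and F.~Ciucu. Exact analysis of TTL cache networks. \emph{Performance Evaluation}, 79:2--23, 2014.

\bibitem{Cao} P.~Cao and S.~Irani. Cost-aware WWW proxy caching algorithms. In \emph{Proc.\ USENIX Symposium on Internet Technologies and Systems}, 1997.

\bibitem{Che} H.~Che, Y.~Tung, and Z.~Wang. Hierarchical Web caching systems: modeling, design and experimental results. \emph{IEEE J.\ Selected Areas in Communications}, 20(7):1305--1314, 2002.

\bibitem{Dan} A.~Dan and D.~Towsley. An approximate analysis of the LRU and FIFO buffer replacement schemes. In \emph{Proc.\ ACM SIGMETRICS}, 1990.

\bibitem{Fagin} R.~Fagin. Asymptotic miss ratios over independent references. \emph{J.\ Computer and System Sciences}, 14(2):222--250, 1977.

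\bibitem{Fofack} N.~Choungmo Fofack, P.~Nain, G.~Neglia, and D.~Towsley. Analysis of TTL-based cache networks. In \emph{Proc.\ ValueTools}, 2012.

\bibitem{Fricker} C.~Fricker, P.~Robert, and J.~Roberts. A versatile and accurate approximation for LRU cache performance. In \emph{Proc.\ ITC 24}, 2012.

\bibitem{Gallo} M.~Gallo, B.~Kauffmann, L.~Muscariello, A.~Simonian, and C.~Tanguy. Performance evaluation of the random replacement policy for networks of caches. arXiv:1202.4880, 2012.

\bibitem{Garetto} M.~Garetto, E.~Leonardi, and V.~Martina. A unified approach to the performance analysis of caching systems. \emph{ACM TOMPECS}, 1(3), 2016.

\bibitem{Gast} N.~Gast and B.~Van Houdt. Transient and steady-state regime of a family of list-based cache replacement algorithms. In \emph{Proc.\ ACM SIGMETRICS}, 2015.

\bibitem{Gelenbe} E.~Gelenbe. A unified approach to the evaluation of a class of replacement algorithms. \emph{IEEE Trans.\ Computers}, 22(6):611--618, 1973.

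\bibitem{Hajek} J.~H\'ajek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. \emph{Ann.\ Math.\ Statist.}, 35(4):1491--1523, 1964.

\bibitem{Jiang} B.~Jiang, P.~Nain, and D.~Towsley. LRU cache under stationary requests. Technical Report UM-CS-2017-005, University of Massachusetts Amherst, 2017.

\bibitem{Kesidis} G.~Kesidis. Stationary distribution of a generalized LRU-MRU content cache. arXiv:1704.04849, 2017.

\bibitem{Laoutaris} N.~Laoutaris, H.~Che, and I.~Stavrakakis. The LCD interconnection of LRU caches and its analysis. \emph{Performance Evaluation}, 63(7), 2006.

\bibitem{Rosensweig} E.~J. Rosensweig, J.~Kurose, and D.~Towsley. Approximate models for general cache networks. In \emph{Proc.\ IEEE INFOCOM}, 2010.

\bibitem{Tsukada} N.~Tsukada, R.~Hirade, and N.~Miyoshi. Fluid limit analysis of the FIFO and RR caching for the independent reference model. Research Report B-465, Tokyo Institute of Technology, 2011.

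\bibitem{Young} N.~Young. The $k$-server dual and loose competitiveness for paging. \emph{Algorithmica}, 11(6):525--541, 1994.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{SCALES}}\label{app:scales}

\emph{(i)} At most $C/2$ objects have rank $r\le C/2$, and the others are requested at total rate $C$. This gives the bound on $H_v$. By (\ref{balance}), node $v$ holds $r$ with probability at most $\min(1,a_r/\mu_v)$. Hence $C_v\le C/2+C/\mu_v$, and $\mu_v\le2$.

Let $y_r$ be the probability that some node of the timer network holds $r$. Then $0\le y_r\le1$ and $\sum_ry_r\le\bar C$. Consider requests entering at one leaf $u\preceq v$. Since $a_r$ is nonincreasing,
\[
\mu_vC_v\ge\frac1B\sum_ra_r(1-y_r)\ge\frac1B\sum_{r>\bar C}a_r\ge cC .
\]
As $C_v\le BC$, the rate $\mu_v$ is bounded below.

\emph{(ii)} Let $w_1,\dots,w_d=v$ be the path from a leaf to $v$. With probability at least $c\min(1,a_r)$, object $r$ has resets at $w_d,\dots,w_1$ in this order during $(0,1/2)$, and is requested at $w_1$ during $(1/2,1)$. The first request to reach a node after a reset is a miss. So $w_1$ has a miss after its reset. That request reaches $w_2$ after the reset of $w_2$, so $w_2$ has a miss after its own reset, and so on up to $v$. The mean number $a_rm_r(v)$ of misses for $r$ at $v$ in $(0,1)$ is thus at least $c\min(1,a_r)$.

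\emph{(iii)} The RND network holds at most $\bar C$ objects. In every state, the intensity of misses at $v$ is therefore at least $B^{-1}\sum_{r>\bar C}a_r\ge cC$. This gives the Poisson lower bound.

Let $X$ be the number of requests in $(0,1]$ for ranks above $C/2$; it is Poisson with mean $C$. Let $Y$ count those of the first $k$ evictions at $v$ after time $0$ that remove an object of rank at most $C/2$. Each does so with conditional probability at most $1/2$, so $Y$ is dominated by a binomial variable with parameters $(k,1/2)$. Two misses for the same object are separated by its eviction. Hence $\cM_v(0,1]\ge k$ implies $k\le X+C/2+Y$. For $k\ge16C$, this forces $X\ge k/5$ or $Y\ge3k/4$. These events have probabilities at most $e^{(e-1)C-k/5}\le e^{-k/20}$ and $e^{-k/8}$. \qed

\section{Proof of Lemma~\ref{COUPLING}}\label{app:coupling}

\emph{Construction.} Take, all independent, stationary initial states for the two networks, the requests after time $0$, and Poisson processes $\Pi_{w,r}$ of rate $1$ on $(0,\infty)$. In the timer network, a point $y\in\Pi_{w,r}$ causes a reset at time $y/\mu_w$.

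In the RND network, give node $w$ a right-continuous clock $V_w$ with $V_w(0)=0$. At a miss at $w$, move the clock to the next point of $\bigcup_r\Pi_{w,r}$, the union being over the $C_w$ objects held just before the miss, and evict the owner of that point. The requests reaching $w$ are independent of $(\Pi_{w,r})_r$. Given these requests and the initial content, the successive clock values are stopping times for $(\Pi_{w,r})_r$. By the strong Markov property, each evicted object is uniform given the past, and the clock increments are i.i.d.\ exponential with mean $1/C_w$. The RND network thus has the correct law.

Say that $y\in\Pi_{w,r}$ causes an RND reset at time $\inf\{\tau:V_w(\tau)\ge y\}$, performed just before the request that arrives at that time. If $w$ holds $r$ at that moment, then $r$ is the evicted object. Otherwise the reset has no effect. In particular it has no effect on the requested object, which is absent from every node whose clock moves. Consequently, each object obeys the same rules in both networks, and only its initial state and its reset times differ.

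\emph{The reset times are close.} Let $w\in\cS$. By \textbf{(P$_w$)} and stationarity, w.o.p.\ $|\cM_w(0,\tau]/C_w-\mu_w\tau|\le\eps$ for all $\tau\le2L+2$. This involves $O(CL)$ clock increments. By Bernstein's inequality, w.o.p.\ all their partial sums are within $\eps$ of their means. So there is a quantity $\eps_0$ of the form $\eps$ such that
\[
\Omega=\{|V_w(\tau)-\mu_w\tau|\le\eps_0\text{ for all }w\in\cS\text{ and }\tau\le2L+2\}
\]
holds w.o.p. Put $\delta=\eps_0/\min_{w\in\T}\mu_w$. On $\Omega$, a timer reset at a node of $\cS$ in $[0,2L+1]$ lies within $\delta$ of the corresponding RND reset. Later timer resets correspond to RND resets after time $2L$.

Two misses for $r$ at $w$ are separated by a reset, and the number of timer resets of $(w,r)$ in $[0,2L+1]$ is Poisson with mean $O(L)$. This proves (iv).

\emph{What determines the trajectory.} Fix $r$ and either network. List chronologically the resets of $r$ at nodes of $\cS$ up to time $t$, together with the instants $s$ and $t$. For each gap between consecutive items, record the set of nodes at which a request for $r$ enters during that gap. Call this record, without the actual times, the \emph{pattern}.

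Let $v$ have all its proper descendants in $\cS$. A request for $r$ reaches $v$ during a gap if and only if one enters during the gap at some $u\preceq v$ such that no node of $[u,v]\setminus\{v\}$ holds $r$ at the start of the gap. The condition is necessary because nodes of $\cS$ do not lose $r$ within a gap. It is sufficient because the first request of the gap to arrive at a node of $[u,v]$ then travels on to $v$.

A node of $\cS$ has one miss for $r$ in a gap if it starts without $r$ and is reached, and none otherwise. It ends with $r$ if and only if it started with $r$ or was reached. Hence the pattern and the state at its first item determine all the quantities in (ii) and (iii).

Enumerate $\cS$ as $w_1,\dots,w_k$, with descendants before ancestors. Suppose the pattern contains resets at $w_1,\dots,w_k$ in this order before $s$. By induction on $i$, the state of $w_i$ from its reset onwards is a function of the pattern alone, because this is already true of its proper descendants. In that case the quantities in (ii) and (iii) do not depend on the initial state.

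\emph{The events $\cB_r$.} Call \emph{marks} the instants $s$ and $t$ and the timer resets of $r$ at nodes of $\cS$ in $[0,2L+1]$. The \emph{critical points} of a mark $x$ are $x$ itself and, for each node $u$, the following times of requests for $r$ entering at $u$, when they exist: the first after $x$, the first after $x+\delta$, the last before $x$, and the last before $x-\delta$. Let $\cB_r$ be the event that
\begin{itemize}
\item[(a)] some reset mark lies within $2\delta$ of a critical point of another mark, or
\item[(b)] for some $i\le k$, the pair $(w_i,r)$ has no timer reset in $((i-1)L/k,iL/k)$.
\end{itemize}
Given the requests, $\cB_r$ depends only on $(\Pi_{w,r})_w$, so these events are independent. The reset marks form a Poisson process of rate $O(1)$ on an interval of length $O(L)$. Each mark has $O(1)$ critical points, which are functions of its position once the requests are given. By the Mecke formula, the expected number of pairs of marks as in (a) is $O(L\delta)$, whatever the requests. Event (b) has probability $O(e^{-cL})$. This proves (i).

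It remains to check that the two patterns coincide on $\Omega\setminus\cB_r$. Each reset mark is more than $2\delta$ from every other mark, so the order of the marks is the same in both networks. Put $\delta_x=\delta$ for a reset mark and $\delta_x=0$ for $x\in\{s,t\}$. For consecutive marks $x<y$, the corresponding gap in either network contains $(x+\delta_x,y-\delta_y)$ and is contained in $[x-\delta_x,y+\delta_y]$.

Suppose that a request for $r$ enters at $u$ in the larger interval, but none does in the smaller. Then either the first such request after $x+\delta_x$ is within $\delta_y$ of $y$, or the last one before $y-\delta_y$ is within $\delta_x$ of $x$. For a reset mark, this would imply (a). For $s$ or $t$, it has probability zero. The patterns therefore coincide. Since (b) does not occur, (ii) and (iii) follow. \qed

\section{Proof of Lemma~\ref{RENEWAL}}\label{app:renewal}

Write $f=f_v$ and $H=H_v$. We first prove (\ref{renewal}) for one fixed $t$; by stationarity we may take $t=2L$. Let $\cR$ be the set of objects whose requests reach $v$ during $(t-L,t]$ in the RND network. For $r\in\cR$, let $t_r$ be the last such time.

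\emph{Step 1: the ages $t-t_r$.} Let $\widehat H(\tau)$ be the number of $r\in\cR$ with $t-t_r<\tau$. Fix $\tau\in(0,L]$. Apply Lemma~\ref{COUPLING} with $s=t-\tau$, taking for $\cS$ the set of proper descendants of $v$.

The timer analogue of $\widehat H(\tau)$ is a sum of independent indicators with mean $H(\tau)\le2CL$. By Bernstein's inequality, it is within $\eps C$ of $H(\tau)$ w.o.p. On $\Omega$, the two counts differ at most by the number of objects $r$ that are requested in $(t-L,t]$ and for which $\cB_r$ occurs. By (\ref{unit}), w.o.p.\ at most $3CL$ distinct objects are requested in that interval. By Lemma~\ref{COUPLING}(i) and Chernoff's bound, the difference is then at most $\eps C$ w.o.p.

Apply this on a grid of $[0,L]$ with polynomially many points and mesh at most $1/\Lambda$. The function $\widehat H$ is monotone, and $H$ varies by at most $1$ on each cell. So w.o.p.
\[
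\sup_{0\le\tau\le L}|\widehat H(\tau)-H(\tau)|\le\eps C .
\]
The function $\tau\mapsto f(t-\tau)/f(t)$ is nonincreasing with values in $(0,1]$, so its upper level sets in $[0,L)$ are intervals starting at $0$. Integrating the last bound over the levels gives, w.o.p.,
\begin{equation}\label{step1}
\Big|\sum_{r\in\cR}\frac{f(t_r)}{f(t)}-\int_0^L\frac{f(t-\tau)}{f(t)}H'(\tau)\dd\tau\Big|\le\eps C .
\end{equation}
This deduction is pathwise, so the dependence between $f$ and the ages plays no role.

\emph{Step 2: the capacity constraint.} Condition on the content of $v$ at time $t-L$ and on the requests that reach $v$ during $(t-L,t]$. These requests do not depend on the eviction choices made at $v$ after $t-L$, so those choices remain independent and uniform. The set $\cR$ and the times $t_r$ are now fixed.

Tag object $r\in\cR$ just after its request at time $t_r$ has been served, and set
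\[
\Delta(\tau)=\sum_{r\text{ tagged by time }\tau}\Big(\mathbf 1\{v\text{ holds }r\text{ at time }\tau\}-\frac{f(t_r)}{f(\tau)}\Big).
\]
Tagging adds a zero term, and no request for a tagged object reaches $v$ again up to time $t$. At the $i$-th miss in $(t-L,t]$, let $Y_i$ be the number of tagged objects in the cache, and let $\chi_i$ indicate that one of them is evicted. By (\ref{deff}), this miss changes $\Delta$ into
\[
\Delta-\chi_i+\frac{Y_i-\Delta}{C_v}=\Big(1-\frac1{C_v}\Big)\Delta+\xi_i,\qquad\xi_i=\frac{Y_i}{C_v}-\chi_i .
\]
Put $\xi_i=0$ if there is no $i$-th miss. The $\xi_i$ are martingale differences for the filtration of the eviction choices, and $|\xi_i|\le1$. After $k$ misses, $\Delta=\sum_{i\le k}(1-1/C_v)^{k-i}\xi_i$, and the squares of these weights sum to at most $C_v$. By Azuma's inequality, for each fixed $k$ this sum exceeds $L\sqrt{C_v}$ in absolute value with probability at most $2e^{-L^2/2}$. Take a union bound over $k\le C^2$ and remove the conditioning. By Lemma~\ref{SCALES}(iii), w.o.p.\ there are at most $C^2$ misses, so $|\Delta(t)|\le\eps C$ w.o.p.

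An object outside $\cR$ that $v$ holds at time $t$ has been there since $t-L$. By Lemma~\ref{SCALES}(iii), w.o.p.\ at least $cCL$ evictions occurred meanwhile. The probability that some object present at time $t-L$ survives that many is at most $C_ve^{-cL/B}$. So w.o.p.\ all $C_v$ objects held at time $t$ belong to $\cR$, and
\begin{equation}\label{step2}
\Big|C_v-\sum_{r\in\cR}\frac{f(t_r)}{f(t)}\Big|\le\eps C .
\end{equation}

\emph{Step 3: the tail.} For $\tau\ge1$, concavity gives $H'(\tau)\le H(1)\le2C$. Lemma~\ref{SCALES}(iii) gives $\EE[f(t-\tau)/f(t)]\le e^{-c\tau}$. Hence $\int_L^\infty f(t-\tau)H'(\tau)\dd\tau/f(t)$ has mean $O(Ce^{-cL})$, and is at most $1$ w.o.p. Together with (\ref{step1}) and (\ref{step2}), this proves (\ref{renewal}) for fixed $t$.

\emph{Step 4: all $t$.} By a union bound, w.o.p.\ the inequality holds on a grid of mesh $1/\Lambda$ covering $[-1,L+1]$. Also, w.o.p.\ no cell of that grid contains more than $L$ requests, so $f$ varies by a factor $1+O(L/C)$ on each cell. Both $f(t)$ and $\int_0^\infty f(t-\tau)H'(\tau)\dd\tau$ are nondecreasing in $t$. The inequality therefore extends to the whole interval. \qed

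\section{Proof of Lemma~\ref{STABILITY}}\label{app:stability}

Constants here depend only on $\mu_0$, and we may assume $\eta\le1/24$. Put
\[
g(t)=e^{-\mu t}f(t),\qquad k(\tau)=e^{-\mu\tau}h(\tau),\qquad\bar k(\tau)=\int_\tau^\infty k,\qquad m=\int_0^\infty\bar k,
\]
and write $(k*g)(t)=\int_0^\infty k(\tau)g(t-\tau)\dd\tau$. Then $k$ is a probability density and $|g-k*g|\le\eta g$ on $[-1,W]$. Since $h$ is nonincreasing,
\begin{equation}\label{hazard}
k(\tau+t)\le e^{-\mu t}k(\tau)\quad(t\ge0),\qquad\mu\bar k\le k,\qquad\bar k(\tau)\le e^{-\mu\tau}.
\end{equation}
Moreover $\bar k(1/4)\ge1/4$, so $1/16\le m\le1/\mu_0$.

\emph{An almost conserved quantity.} For $t\in[0,W]$, split the integral in the hypothesis at $\tau=1/4$ and use $h(\tau+1/4)\le h(\tau)$. This gives
\[
(1-\eta)f(t)\le\tfrac34f(t)+(1+\eta)f(t-\tfrac14),
\]
so $f(t)\le5f(t-1/4)$. Let $I=\bar k*g$, which is finite on $[0,W]$ by (\ref{hazard}). Keeping only $\tau\le1/4$ in this integral gives $I(t)\ge g(t)/80$. By Fubini's theorem, $I(t)-I(0)=\int_0^t(g-k*g)$, so $|I'|\le80\eta I$ almost everywhere. With $\gamma=I(0)/m$, we obtain on $[0,W]$
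\begin{equation}\label{conserved}
I(t)-I(0)=O(\gamma\eta W),\qquad g(t)=O(\gamma).
\end{equation}

\emph{Contraction.} By (\ref{hazard}), the kernel $k_1=k-\mu\bar k$ satisfies $0\le k_1\le k$. Its mass is $1-\mu m\le1-\mu_0/16$. Put $d=g-\gamma$. By (\ref{conserved}), on $[0,W]$,
\[
d-k_1*d=(g-k*g)+\mu\,(I-I(0))=O(\gamma\eta W).
\]
By (\ref{hazard}), the contribution of negative times to $k_1*d$ is bounded by
\[
\int_t^\infty|d(t-\tau)|k(\tau)\dd\tau\le e^{-\mu t}\big((k*g)(0)+\gamma\big)=O(\gamma e^{-\mu t}).
\]
Take $\lambda=\mu_0^2/64\le\mu/2$ and $\omega(t)=\eta W+e^{-\lambda t}$. We have shown that
\[
|d(t)|\le\int_0^t|d(t-\tau)|k_1(\tau)\dd\tau+O(\gamma)\,\omega(t),\qquad0\le t\le W .
\]
Now $\omega(t-\tau)\le e^{\lambda\tau}\omega(t)$, and
\[
\int_0^\infty(e^{\lambda\tau}-1)k_1(\tau)\dd\tau\le\lambda\int_0^\infty e^{\lambda\tau}\bar k(\tau)\dd\tau\le\frac\lambda{\mu-\lambda}\le\frac{\mu_0}{32}.
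\]
The finite number $S=\sup_{[0,W]}|d|/\omega$ thus satisfies $S\le(1-\mu_0/32)S+O(\gamma)$. Hence $S=O(\gamma)$. \qed

\section{Proof of Theorem~\ref{DEPTH}}\label{app:depth}

\emph{(i)} Put $\beta=1-1/\alpha\in(0,1)$. For a positive random variable $Z$, define
\[
\Psi(Z)=\frac1\alpha\int_0^\infty q^{-1/\alpha}\exp\big(-\EE\Ein(qZ)\big)\dd q .
\]
This functional is nonincreasing for the stochastic order, and $\Psi(aZ)=a^{-\beta}\Psi(Z)$ for $a>0$. By (\ref{ein}) and the substitution $q=x^{-\alpha}$, equation (\ref{nu}) becomes $\nu_K=\Psi(Z_K)$. Here $Z_K$ is the maximum of independent exponential variables with rates $\nu_1,\dots,\nu_K$. In particular, $\nu_K$ is nonincreasing in $K$.

Let $Y_n$ be the maximum of $n$ independent exponential variables of rate $1$, and let $\psi_n=\Psi(Y_n)\le\psi_1<\infty$. We claim that
\begin{equation}\label{psi}
\psi_n\sim\kappa_\alpha(\log n)^{-\beta}.
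\end{equation}
Indeed, $Y_n/\log n\to1$ in $L^1$ and $\Ein$ is Lipschitz, so the integrand of $\Psi(Y_n/\log n)$ converges pointwise to that of $\Psi(1)=\kappa_\alpha$. Fix $\theta\in(\beta,1)$. For large $n$ we have $\PP(Y_n\ge\frac12\log n)\ge\theta$. Since $\Ein(x)\ge\log(1+x)$, the integrand is then at most $q^{-1/\alpha}(1+q/2)^{-\theta}$, which is integrable. Dominated convergence proves (\ref{psi}).

Let $J=\lceil K/2\rceil$. By monotonicity of the rates, $Z_K$ lies stochastically between $Y_{K-J+1}/\nu_J$ and $Y_K/\nu_K$. Therefore
\[
\nu_K^\beta\,\psi_K\le\nu_K\le\nu_J^\beta\,\psi_{K-J+1}.
\]
Put $u_K=\log(\nu_K/\psi_K^\alpha)$. The left inequality gives $u_K\ge0$. The right one, together with (\ref{psi}) and $\alpha\beta+1=\alpha$, gives $u_K\le\beta u_{\lceil K/2\rceil}+o(1)$. As $\beta<1$, the sequence $u_K$ is bounded, and then its upper limit must be $0$. Hence $\nu_K\sim\psi_K^\alpha$, which is the claim.

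\medskip
\emph{(ii), upper bound.} Constants now depend only on the popularity distribution. We may generate the evictions of each cache from its own i.i.d.\ sequence of uniform slot numbers. Keep $J=\lceil K/2\rceil$.

A miss for $r$ at cache $K$ places a copy of $r$ in every cache. Let $G_j$ be the number of further misses at cache $j$, up to and including the one that evicts this copy. The $G_j$ are independent of each other and of the past. Since $C\ge2$,
\[
\PP(G_j>x)=(1-1/C)^{\lfloor x\rfloor}\ge e^{-2x/C},\qquad x\ge0 .
\]
So $G=\max_{J\le j\le K}G_j$ satisfies
\[
\EE G\ge\frac C2\,\EE Y_{K-J+1}\ge\frac C2\log(K-J+2)\ge\frac C4\log2K .
\]
All these copies are evicted before the next miss for $r$ at cache $K$, and every miss at a cache $j\ge J$ is also a miss at cache $J$. Consecutive misses for $r$ at cache $K$ are thus separated by at least $G$ misses at cache $J$. Each $G$ is determined before the next one starts, so its successive values are i.i.d. The law of large numbers and the ergodic theorem give $q_rM_r(K)\,\EE G\le M(J)$. Hence, for every $x>0$,
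\[
M(K)\le Q(x)+\frac{4x\,M(J)}{C\log2K}.
\]
We have $Q(x)=O(x^{1-\alpha})$ for all $x>0$, and $\log2K\le2\log2J$. Take $x=2^{-\alpha-2}C\log2K$ and put $w_K=(C\log2K)^{\alpha-1}M(K)$. Then $w_K\le B_1+w_J/2$ for a constant $B_1$. For $K=1$ we have $J=1$, so $w_1\le2B_1$. The first $J$ caches form a stationary line, so induction gives $w_K\le2B_1$ for all $K$.

\medskip
\emph{(ii), lower bound.} Put $n=\lceil C\log2K\rceil$ and $\phi(T)=\PP(\cM_K(0,T]<n)$. Misses at cache $K$ have intensity at least $Q(KC)>0$, so $\phi(T)\to0$ as $T\uparrow\infty$.

For $T\ge1$, let $X$ count the objects requested in $(2T,3T]$ but not in $(0,2T]$. It is a sum of independent indicators. Keeping only the ranks between $T^{1/\alpha}$ and $2T^{1/\alpha}$, we see that its mean satisfies
\[
d(T)=\sum_re^{-2q_rT}(1-e^{-q_rT})\ge cT^{1/\alpha}.
\]
Let $Y$ count the copies present at time $0$ that survive the next $n$ evictions of their cache. Then $\EE Y=KC(1-1/C)^n\le C/2\le n$.

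If $\cM_K(0,2T]\ge n$, every cache has made at least $n$ evictions by time $2T$. At most $Y$ of the objects counted by $X$ are then in the network at time $2T$, and each of the others causes a miss at cache $K$ during $(2T,3T]$. When $d(T)\ge4n$, stationarity and the inequalities of Chebyshev and Markov give
\[
\phi(T)\le\phi(2T)+\PP\big(X<d(T)/2\big)+\PP\big(Y>d(T)/4\big)\le\phi(2T)+\frac{8n}{d(T)}.
\]
Take $T_0=(B_2n)^\alpha$ with a large constant $B_2$, and sum over $T=2^iT_0$, $i\ge0$. This yields
\[
\phi(T_0)\le\frac8{cB_2}\sum_{i\ge0}2^{-i/\alpha}\le\frac12 .
\]
Thus $T_0M(K)=\EE\cM_K(0,T_0]\ge n/2$, that is, $M(K)\ge n^{1-\alpha}/(2B_2^\alpha)$. Since $n\le2C\log2K$, the lower bound follows. \qed

\end{document}
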